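# The integration error of quenched Coulomb gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouault, Bardenet and Maïda proposed to integrate against a target $\pi$ on $\mathbb R^d$, $d\ge3$, with the $n$ particles of a Coulomb gas attracted by a weighted approximation of $\pi$. The attraction is regularized at a length $\varepsilon$, and they proved a fast large deviation principle when $\varepsilon$ decays slowly. We ask how large the integration error actually is, and how $\varepsilon$ should be chosen. At low temperature, we compute the error to leading order for all $n^{-1/(d-2)}\ll\varepsilon\ll1$. It is deterministic and has two terms. One is a smoothing bias. The other appears when $\varepsilon$ falls below the interparticle distance: the particles are then pinned to the background, and the bias is given by the ionization energies of classical atoms whose nuclear charges are the importance weights. For $\varepsilon=n^{-\zeta}$ in this range, the method beats the Monte Carlo rate on all smooth integrands if and only if $d=3$ and $1/4<\zeta<1/2$. No choice of $\varepsilon$ in the range is as accurate, in the worst case, as the background itself. We show that a different regularization attains the optimal rate $n^{-2/d}$ on second-order Sobolev balls.

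## 1 Introduction

A quadrature for a probability measure $\pi$ on $\mathbb R^d$ is a measure $\mu$ with $n$ atoms. It is judged by its error on a given integrand, or by its worst-case error
$$\mathsf E_{\mathcal F}(\mu)=\sup_{f\in\mathcal F}\Big|\int f\,\mathrm d(\mu-\pi)\Big|$$
over a class $\mathcal F$. Independent nodes give an error of order $n^{-1/2}$ on a given integrand, and one hopes to do better with nodes that repel each other. For $d\ge3$ and $g(x)=|x|^{2-d}$, a standard model of repulsion is the Coulomb gas in a potential $Q$,
$$\mathrm d\mathbb P^Q_{n,\beta_n}(y)\propto e^{-\beta_nH_n(y)}\,\mathrm dy,\qquad H_n(y)=\frac1{2n^2}\sum_{i\ne i'}g(y_i-y_{i'})+\frac1n\sum_{i=1}^nQ(y_i).$$
Its empirical measure converges to $\pi$ if $\beta_n\gg n$ and $Q=-g*\pi+\Phi$, where $\Phi$ is a confining term vanishing on the support of $\pi$. However, $g*\pi$ is itself an integral against $\pi$.

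Rouault, Bardenet and Maïda (2025) get around this in two stages. They first draw an auxiliary Coulomb gas whose equilibrium measure $\mu_V$ is known, and give it the importance weights $W=\mathrm d\pi/\mathrm d\mu_V$. This yields an approximation $\nu_n$ of $\pi$, the *background*. They then draw the *quenched* gas, whose potential is $-K_\varepsilon*\nu_n+\Phi$ with
$$K_\varepsilon(x)=(|x|^2+\varepsilon^2)^{-(d-2)/2},\qquad\varepsilon=n^{-\zeta}.$$
By their Theorem 2.10, its empirical measure $\mu_n^{\mathrm Q}$ satisfies the same large deviation principle, at speed $\beta_n$, as if $g*\pi$ were known. This requires $\zeta$ to be small, and in any case less than $1/d^2$.

A large deviation principle concerns errors of fixed size, and this one does not depend on $\zeta$. It therefore leaves two questions open. How large is the typical error? Which regularization makes it smallest?

Our first result answers both at low temperature, including the choice $\beta_n=n^2$ recommended by these authors. We show in Theorem 2.4 that almost surely, for $n^{-1/(d-2)}\ll\varepsilon\ll1$ and every $f\in\mathcal C^2$, to leading order,
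$$\int f\,\mathrm d(\mu_n^{\mathrm Q}-\pi)\approx\frac{\varepsilon^2\log(1/\varepsilon)}2\int\Delta f\,\mathrm d\pi-\frac1{c_d\,n\varepsilon^{d-2}}\int\chi(W)\,\Delta f\,\mathrm dx.\tag{1}$$
Here $-\Delta g=c_d\delta_0$, and $\chi(z)$ is an ionization energy for classical electrons around one smeared nucleus of charge $z$.

The first term comes from smoothing. The second is due to the discreteness of both stages. Once $\varepsilon\ll n^{-1/d}$, each background point captures a whole number of particles, while its weight is in general not an integer. The energy needed to release a particle varies with the weight, and a macroscopic electric field builds up to compensate. Since $\chi$ jumps at $1$, the bias is singular on the level set $\{W=1\}$, even when all the data are smooth.

In the range $\zeta<1/d^2$, the error (1) is of order $n^{-2\zeta}\log n$, far above the Monte Carlo rate. The best exponent is $\zeta=1/d$, and the bias on the second moment changes sign there.

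Our second result repairs the method. The smallest worst-case error allowed by (1) is of order $n^{-2/d}(\log n)^{1-2/d}$, whereas the background already achieves $n^{-2/d}$. Theorem 2.6 shows that, with $K_\varepsilon$ replaced by $\min(g,n^{1-2/d})$, the quenched gas is an equal-weight quadrature with error $O(n^{-2/d})$. This order is optimal.

After a review of related work, Section 2 gives the precise statements and Section 3 discusses their limits. Sections 4 and 5 contain the proofs, except for three auxiliary lemmas that are proved in the appendix.

### Related work

**Errors of Coulomb gases.** For a fixed potential, large deviations were established by Chafaï, Gozlan and Zitt (2014) and García-Zelada (2019). Chafaï, Hardy and Maïda (2018) obtain a bounded Lipschitz error of order $n^{-1/d}$. Serfaty (2023) bounds the fluctuation of a single smooth integrand supported in the bulk by $O(n^{-2/d})$, over a wider range of temperatures than ours. Our estimate on the background is a low-temperature version of her bound, uniform over a Sobolev ball. These quantitative results need bounded derivatives of the potential, whereas the Hessian of the quenched potential is unbounded for $\varepsilon\ll n^{-1/d}$. We know of no earlier determination of the error of the quenched gas.

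**Separation and maximum principles.** The use of superharmonicity to separate minimizers goes back to an argument of Lieb, published by Rota Nodari and Serfaty (2015). Our temperature range is the analogue of the freezing regime studied in the plane by Ameur and Romero (2023). Thoma (2025) develops averaging arguments and maximum principles at all temperatures. Section 4 belongs to this line of ideas.

**Pinning and classical atoms.** Berlyand and Rybalko (2013) homogenize Ginzburg–Landau vortices pinned by small holes, where integer occupation numbers also produce a convexified energy. That effect is part of the limiting functional, while ours is a vanishing correction to the limiting measure. Garroni et al. (2020) show that mean-field dynamics of signed particles can fail when the regularization vanishes too fast. Capet and Friesecke (2009) study many classical electrons around finitely many nuclei. Piecewise linear interpolation of atomic energies between integers, and the resulting jump of the chemical potential, are familiar from Perdew et al. (1982). We also borrow two arguments from atomic physics: the farthest-electron argument of Ruskai (1982) and Sigal (1982), and the binding argument of Zhislin (1960).

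## 2 Definitions and main results

Throughout, $d\ge3$, $\mathbb N=\{0,1,\dots\}$ and $\ell=n^{-1/d}$. The potential of a measure $m$ is $U^m=g*m$. The equilibrium measure $\mu_V$ of a potential $V$ is the probability measure minimizing $\frac12\int U^\mu\,\mathrm d\mu+\int V\,\mathrm d\mu$.

**Assumption 1.** The function $V\ge0$ is $\mathcal C^2$ with bounded second derivatives, tends to infinity at infinity, and satisfies $\int e^{-c'V}<\infty$ for some $c'>0$. The measure $\mu_V$ has a bounded density $\mu_V'$.

Then $\mu_V$ has compact support and $U^{\mu_V}$ is continuous. The Euler–Lagrange conditions (Chafaï, Gozlan and Zitt, 2014) thus hold everywhere: for a constant $c_V$,
$$U^{\mu_V}+V\ge c_V\ \text{ on }\mathbb R^d,\qquad\text{with equality on }\operatorname{supp}\mu_V.\tag{2}$$
The main example is $V(x)=\frac{d-2}{2R^d}|x|^2$, for which $\mu_V$ is uniform on $B(0,R)$.

**Assumption 2.** The target is $\pi=W\mu_V$, where $W\ge0$ is $\mathcal C^2$ with compact support $S_\pi$ inside the open ball $B(0,R)$. The restriction of $\mu_V'$ to $S_\pi$ is continuous and positive.

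In particular, the density $\pi'$ of $\pi$ is continuous on $\mathbb R^d$.

**Assumption 3.** The sets $\{W=k\}$, $k=1,2,\dots$, have zero Lebesgue measure.

In the main example, for a given $\pi$, this excludes at most countably many values of $R$.

**Assumption 4.** $\liminf_n\beta_n/(n^{1+2/d}\log n)>0$.

**Definition 2.1** (Quenched gas; Rouault, Bardenet and Maïda, 2025). Draw $x_1,\dots,x_n$ from $\mathbb P^V_{n,\beta_n}$. The background is
$$\nu_n=\frac1n\sum_{j=1}^nz_j\delta_{x_j},\qquad z_j=\frac{nW(x_j)}{\sum_{j'}W(x_{j'})},$$
with $z_j=0$ if the denominator vanishes. Given $\nu_n$, draw $y_1,\dots,y_n$ from $\mathbb P^{V_n}_{n,\beta_n}$, where
$$V_n=-K*\nu_n+\Phi,\qquad\Phi(x)=(|x|^2-R^2)_+,$$
and set $\mu_n^{\mathrm Q}=\frac1n\sum_i\delta_{y_i}$. Unless stated otherwise, $K=K_\varepsilon$ for a deterministic sequence $\varepsilon=\varepsilon_n$.

We call the $x_j$ *atoms* and the $y_i$ *particles*. Almost sure statements hold for any coupling of the different values of $n$. The two scales in (1) are
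$$a_n=\varepsilon^2\log(1/\varepsilon),\qquad\lambda_n=\frac1{n\varepsilon^{d-2}}.$$
The second is the depth of the well created by an atom of charge $z_j=1$.

**Definition 2.2** (Ionization energy). For $z\ge0$ and $k\in\mathbb N$, let
$$e(z,k)=\inf_{v_1,\dots,v_k\in\mathbb R^d}\Big\{\sum_{i<i'}g(v_i-v_{i'})-z\sum_iK_1(v_i)\Big\},\qquad e(z,0)=0.$$
For $z\notin\mathbb N$, let $-\chi(z)$ be the slope, at the point $z$, of the greatest convex function on $[0,\infty)$ lying below $k\mapsto e(z,k)$. Set $\chi=0$ on $\mathbb N$.

**Lemma 2.3.** *Let $z>0$ be a non-integer. Then $0<\chi(z)\le z$, and there are integers $k_-<z<k_+$ that both minimize $k\mapsto e(z,k)+\chi(z)k$ over $\mathbb N$. Moreover,*
$$\chi(z)=z\ \text{ if }0<z<1,\qquad\chi(z)\le z-1\ \text{ if }1<z<2.$$

Thus $\chi$ jumps from $1$ to $0$ at $z=1$.

Fix $p\in(d/2,\infty]$. Let $\mathcal F_p$ be the set of continuous functions whose weak derivatives of order at most two have $L^p(\mathbb R^d)$ norm at most $1$. For $d=3$ and $p=2$, this is, up to equivalence of norms, the unit ball of the reproducing kernel Hilbert space of $e^{-|x-y|}$.

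**Theorem 2.4.** *Under Assumptions 1–4, suppose that $\varepsilon\to0$ and $\lambda_n\to0$. Almost surely, for every $f\in\mathcal C^2(\mathbb R^d)$,*
$$\int f\,\mathrm d(\mu_n^{\mathrm Q}-\pi)=\frac{a_n}2\int\Delta f\,\mathrm d\pi-\frac{\lambda_n}{c_d}\int\chi(W)\,\Delta f\,\mathrm dx+o(a_n+\lambda_n).$$
*The same expansion holds uniformly over $f\in\mathcal F_p$.*

**Corollary 2.5.** *Under the same assumptions, the following hold almost surely.*

1. *$\mathsf E_{\mathcal F_p}(\mu_n^{\mathrm Q})\asymp a_n+\lambda_n$. The smallest possible order is $n^{-2/d}(\log n)^{1-2/d}$, attained for $\varepsilon=(n\log n)^{-1/d}$.*
2. *If $\varepsilon=n^{-\zeta}$ and $f\in\mathcal C^2(\mathbb R^d)$, then*
$$\frac{n^{2\zeta}}{\log n}\int f\,\mathrm d(\mu_n^{\mathrm Q}-\pi)\to\frac\zeta2\int\Delta f\,\mathrm d\pi\qquad\text{for }0<\zeta\le\frac1d,$$
$$n^{1-(d-2)\zeta}\int f\,\mathrm d(\mu_n^{\mathrm Q}-\pi)\to-\frac1{c_d}\int\chi(W)\,\Delta f\,\mathrm dx\qquad\text{for }\frac1d<\zeta<\frac1{d-2}.$$
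3. *For these values of $\zeta$, the error is $o(n^{-1/2})$ for every $f\in\mathcal C^2(\mathbb R^d)$ if $d=3$ and $1/4<\zeta<1/2$. In all other cases this fails for $f(x)=|x|^2$.*

The next result shows that the logarithmic loss is due to the choice of $K_\varepsilon$.

**Theorem 2.6.** *Under Assumptions 1, 2 and 4, almost surely, $\mathsf E_{\mathcal F_p}(\nu_n)=O(n^{-2/d})$. If one takes $K=\min(g,n^{1-2/d})$ in Definition 2.1, then almost surely*
$$\mathsf E_{\mathcal F_p}(\mu_n^{\mathrm Q})=O(n^{-2/d}).$$

By the classical argument of Bakhvalov (1959), recalled in Section 4.4, no quadrature with $n$ nodes has a smaller order of error.

The main step towards Theorem 2.4 is a description of the gas when $\varepsilon\ll\ell$. Let $q\in[1,\frac d{d-2})$ be the exponent conjugate to $p$, and set
$$\|v\|_q=\sup_{x\in\mathbb R^d}\|v\|_{L^q(B(x,1))}.$$
Convolution with a probability measure does not increase this norm.

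**Proposition 2.7** (Pinning). *Under Assumptions 1–4, suppose that $\varepsilon/\ell\to0$ and $\lambda_n\to0$. Almost surely,*
$$\big\|\lambda_n^{-1}\big(U^{\mu_n^{\mathrm Q}}-K_\varepsilon*\nu_n\big)-\chi(W)\big\|_q\to0.$$
*Moreover, for each compact set $F\subset\{W\notin\mathbb N\}$, all particles in $F$ lie within distance $O(\varepsilon)$ of an atom.*

Here is the idea of the proof. At low temperature, moving a few particles cannot lower the energy by much. It follows that particles and atoms form clusters of bounded size, each feeling an almost constant potential $\lambda_nu$ from the others. A cluster can exchange particles with the rest of the system at negligible cost, so its occupation number nearly minimizes $e(z,k)+uk$. Where $u>\chi(W)$, the clusters thus hold too few particles and $u$ is strongly subharmonic. Where $u<\chi(W)$, it is strongly superharmonic. The maximum principle then forces $u\approx\chi(W)$.

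## 3 Discussion and perspectives

**The role of the second stage.** The second stage turns a weighted quadrature into an equal-weight one. With $K_\varepsilon$, this costs a diverging factor in accuracy, which lowering the temperature further does not reduce. With the truncated kernel, it costs at most a constant factor. These conclusions concern the Coulomb construction, where only the attraction is regularized. They do not apply when the same bounded kernel is used for repulsion and attraction.

**Extensions.** We use the background only through the four properties in Proposition 4.5. Independent and Markov chain backgrounds do not satisfy them and are not covered. Neither is the case where $W$ equals a positive integer on a set of positive measure. Clusters can be neutral there, and our argument no longer determines $u$. Finally, at temperatures above those of Assumption 4, we expect an additional thermal bias.

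**Sampling.** Like Rouault, Bardenet and Maïda, we assume exact samples. The proofs apply, however, to any pair of configurations that are near-minimal in the sense of Definition 4.2, with $\tau=O(\ell^2)$. We do not know whether such configurations can be found efficiently.

## 4 Proofs: the integration error

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We take $n$ large and write $\lambda=\lambda_n$. This section proves all our results given Proposition 2.7.

### 4.1 Preliminaries

By Newton's theorem, a radial probability measure $\rho$ satisfies $g*\rho(x)=\int\min(g(x),g(x'))\,\mathrm d\rho(x')$. Hence $g-g*\rho$ is nonnegative, radial and nonincreasing. It vanishes outside any centered ball carrying $\rho$, and $g*\rho\sim g$ at infinity.

Let $\gamma_s$ be the uniform probability measure on $B(0,s)$ and $G_s=g-g*\gamma_s$. By scaling,
$$c\,g\mathbf 1_{\bar B(0,s/2)}\le G_s\le g\mathbf 1_{B(0,s)},\qquad\int G_s=Cs^2,\qquad g*\gamma_s\le Cs^{2-d}.$$
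Computing $\Delta K_\varepsilon$ shows that $K_\varepsilon=g*\rho_\varepsilon$, where $\rho_\varepsilon$ is the probability density proportional to $\varepsilon^2(|x|^2+\varepsilon^2)^{-(d+2)/2}$. Also,
$$0\le(g-K_\varepsilon)(x)\le\tfrac{d-2}2\,\varepsilon^2|x|^{-d},\tag{3}$$
and the upper bound is an equivalent as $|x|/\varepsilon\to\infty$. We will use that a convolution of nonnegative radial nonincreasing functions is again radial and nonincreasing.

**Lemma 4.1.** *(a) Let $P$ be a finite family of points with at most $N$ in each ball of radius $\ell$. If $\phi\ge0$ is radial and nonincreasing and $t>0$, then for all $x$,*
$$\frac1n\sum_{x'\in P,\ |x-x'|\ge t\ell}\phi(x-x')\le C(d,N,t)\int\phi.$$
*(b) If $s\le1$ and a positive measure $m$ satisfies $m(B(x,s))\le bs^{d-2}$ for all $x$, then $\|m*(g\mathbf 1_{B(0,s)})\|_q\le Cb$.*

**Definition 4.2.** For a configuration with any number of points, let
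$$\mathcal H(y)=\frac1n\sum_{i<i'}g(y_i-y_{i'})+\sum_iQ(y_i),$$
so that $\mathcal H=nH_n$ on $(\mathbb R^d)^n$. We call $y\in(\mathbb R^d)^n$ *$\tau$-minimal* if
$$\mathcal H(y)\le\mathcal H(y')+\tau\,\#\{i:y_i'\ne y_i\}\qquad\text{for all }y'\in(\mathbb R^d)^n.$$

**Lemma 4.3.** *Under Assumption 4, fix $A,\theta_0>0$. Let $Q$ be continuous and tend to infinity at infinity, with*
$$Q\le A\text{ on }B(0,1),\qquad\int e^{-\theta_0Q}\le A,\qquad Q*\gamma_{n^{-4}}\le Q+1/n.$$
*There are $C$ and $n_0$, not otherwise depending on $Q$, such that for $n\ge n_0$ a sample of $\mathbb P^Q_{n,\beta_n}$ is $C\ell^2$-minimal with probability at least $1-n^{-2}$.*

This lemma is the only probabilistic input.

### 4.2 The potential of a near-minimizer

The following setting covers both stages. Let $\nu$ be a probability measure on a compact set $\Sigma$, let $\rho$ be a radial probability measure, and put $\sigma=\nu*\rho$. Assume that $U^\sigma$ is continuous on $\mathbb R^d$, and that $U^\nu$ is continuous on the closure $\Sigma'$ of $\mathbb R^d\setminus\Sigma$. Up to an additive constant, let
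$$Q=-U^\sigma+\Psi,\qquad\Psi\ge0,\qquad\Psi=0\text{ on }\Sigma.$$
For a configuration $y$ with empirical measure $\mu$, set
$$h=U^\mu-U^\sigma,\qquad h_i=h-\tfrac1ng(\cdot-y_i).$$
Since the total charge is zero, $|x|^{d-2}h(x)\to0$ at infinity.

**Proposition 4.4.** *Let $y$ be $\tau$-minimal, and put*
$$\omega=\sup_{\Sigma'}(U^\nu-U^\sigma),\qquad b=\ell^2+\tau+\omega+\sup\sigma*G_{2\ell}.$$
*For all $i$ and all $s>0$,*
$$h_i(y_i)+\Psi(y_i)\le\inf h_i+\tau+\omega\le\tau+\omega,\tag{4}$$
$$\frac1n\sum_{i'\ne i}G_s(y_i-y_{i'})\le\sigma*G_s(y_i)+\tau+\omega.\tag{5}$$
*Moreover,*
$$\sup|h*\gamma_\ell|\le Cb,\qquad\|h\|_q\le Cb.\tag{6}$$

*Proof.* Moving $y_i$ to a point of $\Sigma$ gives $h_i(y_i)+\Psi(y_i)\le\min_\Sigma h_i+\tau$. The function $D_i=h_i-(U^\nu-U^\sigma)$ is lower semicontinuous on $\Sigma'$, superharmonic off $\Sigma$, and tends to $0$ at infinity. It is negative far away, since it is the potential of a compactly supported measure of total charge $-1/n$. By the minimum principle, off $\Sigma$,
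$$h_i\ge D_i\ge\min_{\partial\Sigma}D_i\ge\min_\Sigma h_i-\omega.$$
As $\inf h_i\le0$, this proves (4). In particular $h_i(y_i)-h_i*\gamma_s(y_i)\le\tau+\omega$, which is (5).

Let $h_*=\inf h\in(-\infty,0]$. By (4) and $h_i\le h$,
$$h*\gamma_{2\ell}(y_i)\le h_i(y_i)+\sigma*G_{2\ell}(y_i)+C\ell^2\le h_*+Cb.$$
Since $h-h_*\ge0$, its mean over $B(x,\ell)$ is at most $2^d$ times its mean over $B(y_i,2\ell)$ whenever $|x-y_i|\le\ell$. Therefore
$$h*\gamma_\ell\le M:=h_*+Cb\qquad\text{on }E=\bigcup_i\bar B(y_i,\ell).$$
The function $h*\gamma_\ell$ is continuous, subharmonic off $E$, and $o(|x|^{2-d})$ at infinity. If $M<0$, the maximum principle would give $h*\gamma_\ell\le M\min(1,\ell^{d-2}g(\cdot-y_1))$ everywhere, contradicting this decay. Hence $M\ge0$, that is, $h\ge-Cb$. The maximum principle now gives $h*\gamma_\ell\le M\le Cb$ everywhere. This proves the first bound in (6).

By (5) with $s=2\ell$, we have $\mu(B(y_i,\ell))\le Cb\,\ell^{d-2}$. Covering by balls of radius $\ell/2$ gives the same bound for every ball of radius $\ell$. Since $-Cb\le h\le h*\gamma_\ell+\mu*G_\ell$, Lemma 4.1(b) gives the second bound. ∎

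### 4.3 The background

**Proposition 4.5.** *There are constants $c_0\in(0,1]$ and $C_0$ such that, for large $n$, with probability at least $1-n^{-2}$:*

- *(B1) $|x_j-x_{j'}|\ge c_0\ell$ for $j\ne j'$;*
- *(B2) every ball of radius $C_0\ell$ contained in $S_\pi$ contains an atom;*
- *(B3) $|z_j-W(x_j)|\le C_0\ell^2W(x_j)$ for all $j$;*
- *(B4) $\|U^{\nu_n}-U^\pi\|_q\le C_0\ell^2$.*

*Proof.* Lemma 4.3 applies to $V$, so we may assume that $(x_j)$ is $C\ell^2$-minimal. By (2), Proposition 4.4 applies with $\nu=\mu_V$, $\rho=\delta_0$ and $\Sigma=\operatorname{supp}\mu_V$. Here $\omega=0$ and $b\le C\ell^2$. Write $\xi=\frac1n\sum_j\delta_{x_j}$ and $D=U^{\xi-\mu_V}$.

Inequality (5) gives $G_{2\ell}(x_j-x_{j'})\le C\ell^{2-d}$, whence (B1).

If a ball $B(x,L\ell)\subset S_\pi$ with $L>1$ contains no atom, then $\Delta(D*\gamma_\ell)\ge c$ on $B(x,(L-1)\ell)$. The mean of $D*\gamma_\ell$ over the boundary of this ball then exceeds its value at $x$ by at least $c(L-1)^2\ell^2$. By (6), $L$ is bounded, which is (B2).

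Next, $\int W\,\mathrm d\xi-1=-c_d^{-1}\int D\,\Delta W=O(\ell^2)$, which gives (B3).

Finally, in the sense of distributions,
$$c_dW(\xi-\mu_V)=-\Delta(WD)+2\operatorname{div}(D\nabla W)-D\Delta W,$$
so that
$$U^{W\xi-\pi}=WD+c_d^{-1}\big(2\nabla g*(D\nabla W)-g*(D\Delta W)\big).$$
The functions $g$ and $\nabla g$ are uniformly locally integrable, and $W$ has compact support. Young's inequality therefore gives $\|U^{W\xi-\pi}\|_q\le C\|D\|_q\le C\ell^2$. As $\nu_n=(1+O(\ell^2))W\xi$ and $U^\pi$ is bounded, (B4) follows. ∎

### 4.4 Proofs of Theorems 2.4 and 2.6 and of Corollary 2.5

Work on the event of Proposition 4.5, and let $x_{j(x)}$ be an atom nearest to $x$. All other atoms are at distance at least $c_0\ell/2$ from $x$. By Lemma 4.1(a), for every radial nonincreasing $\phi\ge0$,
$$\nu_n*\phi(x)\le\frac Cn\phi(x-x_{j(x)})+C\int\phi.\tag{7}$$

Both kernels under study have the form $K=g*\rho$. For $K_\varepsilon$ we have $\rho=\rho_\varepsilon$, and for the truncated kernel $\rho$ is uniform on the sphere of radius $\ell$. In both cases $K(0)\le n$ and $K$ is $Cn^2$-Lipschitz. Applying (7) to $K\mathbf 1_{B(0,1)}$ gives $0\le K*\nu_n\le C$. Also $\Phi*\gamma_s\le\Phi+Cs$ for $s\le1$. Thus Lemma 4.3 applies to $V_n$, conditionally on the background.

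By the Borel–Cantelli lemma, almost surely and for all large $n$, (B1)–(B4) hold and $y$ is $\tau$-minimal with $\tau=C\ell^2$. From now on we fix such a realization. All remaining arguments are deterministic and apply along any subsequence.

We use Proposition 4.4 with $\nu=\nu_n$, $\Sigma=\bar B(0,R)$, $\Psi=\Phi$ and $\mu=\mu_n^{\mathrm Q}$. By (4), $\Phi(y_i)\le\tau+\omega+\sup K*\nu_n\le C$. So all particles lie in a fixed ball, which we take to contain $B(0,R)$. Let $\vartheta$ be a smooth cutoff equal to $1$ near this ball. For $m=\mu$ or $m=\nu_n$,
$$\int f\,\mathrm d(m-\pi)=-\frac1{c_d}\int(U^m-U^\pi)\,\Delta(\vartheta f),\tag{8}$$
and $\|\Delta(\vartheta f)\|_{L^p}\le C$ for $f\in\mathcal F_p$. It is therefore enough to study potentials in the norm $\|\cdot\|_q$. We decompose
$$U^\mu-U^\pi=h+(U^{\nu_n}-U^\pi)*\rho-(g-K)*\pi.\tag{9}$$
By (B4), the middle term has norm $O(\ell^2)$.

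*Proof of Theorem 2.6.* The claim on $\nu_n$ follows from (B4) and (8). For the truncated kernel, $\omega=0$ and $\rho*G_{2\ell}\le\ell^{2-d}\mathbf 1_{B(0,3\ell)}$. Hence $b\le C\ell^2$ by (B1) and (B3), and $\|h\|_q\le C\ell^2$. Also $0\le g-K\le g\mathbf 1_{B(0,\ell)}$, so the last term of (9) is $O(\ell^2)$. ∎

For the optimality claim, split a cube on which $\pi'\ge c$ into $k^d$ equal subcubes, with $k=\lceil(2n)^{1/d}\rceil$. Given $n$ nodes, at least half of the open subcubes contain none. Place in each of these a rescaled smooth bump of height $ck^{-2}$. The sum lies in $\mathcal F_p$, vanishes at the nodes, and has $\pi$-integral at least $cn^{-2/d}$.

*Proof of Theorem 2.4.* By (3), $\omega\le C\varepsilon^2$. Applying (7) to $\rho_\varepsilon*G_s\le K_\varepsilon$ gives
$$\sigma*G_s(x)\le\frac CnK_\varepsilon(x-x_{j(x)})+Cs^2.\tag{10}$$
Since $\lambda=\ell^2(\ell/\varepsilon)^{d-2}$, we have $\ell^2\le\varepsilon^2+\lambda$, and thus
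$$b\le C(\varepsilon^2+\lambda).\tag{11}$$
We now treat the three terms of (9).

We claim that $\|h-\lambda\chi(W)\|_q=o(a_n+\lambda)$. Passing to subsequences, we may assume that either $\varepsilon/\ell\to0$ or $\varepsilon\ge c\ell$. The first case is Proposition 2.7. In the second, $\lambda\le C\varepsilon^2$, so both $\|h\|_q$ and $\lambda$ are $O(\varepsilon^2)=o(a_n)$.

The middle term is negligible, because
$$a_n+\lambda\ge a_n^{1-2/d}\lambda^{2/d}=\ell^2\big(\log(1/\varepsilon)\big)^{1-2/d}.\tag{12}$$

For the last term, recall that $c_d=(d-2)|\mathbb S^{d-1}|$. By (3) and scaling, for each fixed $s>0$,
$$\int_{B(0,s)}(g-K_\varepsilon)\sim\frac{c_d}2a_n,\qquad\sup_{|x|\ge s}(g-K_\varepsilon)(x)=o(a_n).$$
As $\pi'$ is uniformly continuous, $(g-K_\varepsilon)*\pi=\frac{c_d}2a_n\pi'+o(a_n)$ uniformly.

Altogether,
$$\Big\|U^\mu-U^\pi-\lambda\chi(W)+\frac{c_d}2a_n\pi'\Big\|_q=o(a_n+\lambda),$$
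and (8) concludes the proof. ∎

*Proof of Corollary 2.5.* We first show that the linear forms $f\mapsto\int\Delta f\,\mathrm d\pi$ and $f\mapsto\int\chi(W)\Delta f$ are independent on $\mathcal C_c^\infty$. Otherwise a nontrivial combination of $\pi'$ and $\chi(W)$ would be harmonic with compact support, hence zero. Both functions are nonnegative and nonzero, so $\chi(W)=t\pi'$ almost everywhere for some $t>0$.

The nonempty open set $\{0<W<1\}$ has positive $\mu_V$-mass and $\int W\,\mathrm d\mu_V=1$, so $\max W>1$. Thus $\{1<W<1+\eta\}$ is open and nonempty for every $\eta\in(0,1)$. On this set, $\chi(W)\le\eta$ by Lemma 2.3, while $\pi'\ge\min_{S_\pi}\mu_V'>0$. This is a contradiction for small $\eta$.

Testing Theorem 2.4 on a basis dual to the two forms gives $\mathsf E_{\mathcal F_p}(\mu_n^{\mathrm Q})\ge c(a_n+\lambda)$. The upper bound is immediate. Next, $a_n+\lambda\ge c\ell^2(\log n)^{1-2/d}$: this follows from (12) if $\varepsilon^2\le\ell$, and from $a_n\ge\ell$ otherwise. The choice $\varepsilon=(n\log n)^{-1/d}$ attains this order.

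For $\varepsilon=n^{-\zeta}$, we have $\lambda=o(a_n)$ if $\zeta\le1/d$, and $a_n=o(\lambda)$ otherwise. This gives item 2. Both limits are nonzero for $f=|x|^2$. Finally, $a_n+\lambda=o(n^{-1/2})$ exactly when $\frac14<\zeta<\frac1{2(d-2)}$, which gives item 3. ∎

## 5 Proofs: the potential field in the pinned regime

We prove Proposition 2.7, in the setting of Section 4.4 with $K=K_\varepsilon$. Since $\varepsilon\ll\ell$, we have
$$\tau+\omega\le C\ell^2=o(\lambda).$$
All $o(\cdot)$ terms below are uniform in the points, particles and clusters involved.

### 5.1 Clusters

**Lemma 5.1.** *Every ball of radius $\ell$ contains at most $C$ particles.*

*Proof.* Let $t_i=\min(|y_i-x_{j(y_i)}|,\ell)$. By (5) and (10),
$$\sum_{i'\ne i}G_{4\ell}(y_i-y_{i'})\le Ct_i^{2-d}.$$
Hence $\bar B(y_i,2t_i)$ contains at most $C$ particles. This also holds if $t_i=0$, since the particles are distinct.

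Let $B$ be a ball of radius $\ell$. If some $y_i\in B$ has $t_i=\ell$, then $B\subset\bar B(y_i,2t_i)$ and we are done. Otherwise, group the particles of $B$ by their nearest atom. These atoms lie within $\ell$ of $B$, so there are at most $C$ groups by (B1). In each group, let $y_i$ be farthest from the atom. The whole group then lies in $\bar B(y_i,2t_i)$. ∎

Call particles and atoms *charges*, and let $N$ bound the number of charges in any ball of radius $\ell$. Put $c_1=c_0/(4N)$, and join two charges when their distance is less than $2c_1\ell$. We call the connected components *clusters*.

A connected set of $N+1$ charges would fit in a ball of radius $\ell$. So a cluster has at most $N$ charges. Its diameter is less than $c_0\ell$, and it contains at most one atom.

For a cluster $\mathcal C$, let $k_{\mathcal C}$ be its number of particles. If $\mathcal C$ contains an atom $x_j$, put $x_{\mathcal C}=x_j$ and $z_{\mathcal C}=z_j$. Otherwise let $x_{\mathcal C}$ be one of its particles and $z_{\mathcal C}=0$. The potential created by the other clusters is
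$$h_{\mathcal C}=\frac1n\sum_{y_i\notin\mathcal C}g(\cdot-y_i)-\frac1n\sum_{x_j\notin\mathcal C}z_jK_\varepsilon(\cdot-x_j).$$

Choose a scale $r$ with $\ell\ll r\ll\sqrt\lambda$. Fix a smooth radial probability density $\kappa_0$ supported in $B(0,1/2)$ with $\kappa_0(0)>0$, and set
$$\kappa=r^{-d}\kappa_0(\cdot/r)*\gamma_\ell,\qquad u=\lambda^{-1}h*\kappa.$$
The density $\kappa$ is supported in $B(0,r)$. It satisfies $\kappa+r|\nabla\kappa|\le Cr^{-d}$, and $\kappa\ge cr^{-d}$ on $B(0,cr)$. By (B2),
$$\frac1n\sum_j\kappa(x-x_j)\ge c\qquad\text{whenever }B(x,r)\subset S_\pi.\tag{13}$$

**Lemma 5.2.** *We have $|u|\le C$, and $u(x)-u(x')=o(1)$ for $|x-x'|\le r$. Moreover, $\sigma*\kappa=\nu_n*\kappa+o(1)$, and*
$$\lambda\,\Delta u=\frac{c_d}n\sum_{\mathcal C}(z_{\mathcal C}-k_{\mathcal C})\,\kappa(\cdot-x_{\mathcal C})+o(1),\tag{14}$$
$$h_{\mathcal C}(x)=\lambda u(x_{\mathcal C})+o(\lambda)\qquad\text{if }\operatorname{dist}(x,\mathcal C)\le c_1\ell.\tag{15}$$

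*Proof.* The bound on $u$ follows from (6) and (11).

We have $\lambda\Delta u=c_d(\sigma-\mu)*\kappa$. The function $\nu_n*\kappa$ is $C/r$-Lipschitz and $\int|x|\rho_\varepsilon(x)\,\mathrm dx=C\varepsilon$, so $\sigma*\kappa=\nu_n*\kappa+O(\varepsilon/r)$. By Lemma 5.1, moving each particle to the point $x_{\mathcal C}$ of its cluster changes $\mu*\kappa$ by $O(\ell/r)$. This proves (14), and also $|\Delta u|\le C/\lambda$.

The interior gradient estimate (Gilbarg and Trudinger, 2001, Theorem 3.9) gives $|\nabla u|\le C(t^{-1}\sup|u|+t\sup|\Delta u|)$ for all $t>0$. Taking $t=\sqrt\lambda$ yields $r|\nabla u|\le Cr/\sqrt\lambda=o(1)$.

For (15), let $G=g-g*\kappa$, so that $\int G\le Cr^2$. Then
$$h_{\mathcal C}-h_{\mathcal C}*\kappa=\frac1n\sum_{y_i\notin\mathcal C}G(\cdot-y_i)-\frac1n\sum_{x_j\notin\mathcal C}z_j\,(G*\rho_\varepsilon)(\cdot-x_j).$$
All these charges are at distance at least $c_1\ell$ from $x$, so both sums are $O(r^2)$ at $x$ by Lemma 4.1(a). Also $|(h-h_{\mathcal C})*\kappa|\le\frac Cn\sup g*\kappa\le C\ell^2$. Thus $h_{\mathcal C}(x)=\lambda u(x)+O(r^2)$, and (15) follows. ∎

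For a particle $y_i\in\mathcal C$, dropping the repulsion inside $\mathcal C$ gives $h_i(y_i)\ge h_{\mathcal C}(y_i)-\frac1nz_{\mathcal C}K_\varepsilon(y_i-x_{\mathcal C})$. Hence
$$u(y_i)\le\frac{h_i(y_i)}\lambda+z_{\mathcal C}\,K_1\Big(\frac{y_i-x_{\mathcal C}}\varepsilon\Big)+o(1).\tag{16}$$
Using $K_1\le1$, (B3) and the uniform continuity of $W$, we deduce
$$u\le\frac{h_i(y_i)}\lambda+W+o(1)\qquad\text{on }\bar B(y_i,r).\tag{17}$$

### 5.2 Exchanging particles

We first show that many particles are only weakly bound.

**Lemma 5.3.** *Uniformly on $\mathbb R^d$, $-o(1)\le u\le W+o(1)$. For each $\eta>0$, the cardinality of $T_\eta=\{i:h_i(y_i)\ge-\eta\lambda\}$ tends to infinity.*

*Proof.* Choose a smooth nonzero $\varphi\ge0$, compactly supported in $\{W>0\}$, with $|\varphi-W|\le\eta/4$. For a fixed $t\ge0$ and a set $T$ of indices, let
$$v=u-\frac1{n\lambda}\sum_{i\in T}(g*\kappa)(\cdot-y_i)-\varphi+t\,g*\varphi,\qquad E_T=\bigcup_{i\notin T}\bar B(y_i,r).$$
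Off $E_T$,
$$\Delta v=c_d\lambda^{-1}\sigma*\kappa-\Delta\varphi-tc_d\varphi.$$
On the support of $\varphi$, the function $\sigma*\kappa$ is bounded below by a positive constant, by (13), (B3) and Lemma 5.2. Since $\lambda\to0$, the function $v$ is subharmonic off $E_T$ for large $n$. It tends to $0$ at infinity, so $v\le\max(0,\sup_{E_T}v)$ everywhere.

First take $T=\emptyset$ and $t=0$. By (4) and (17), $v\le\eta/4+o(1)$ on $E_T$, hence everywhere. So $u\le W+\eta/2+o(1)$.

Next take $T=T_\eta$, and $t>0$ such that $t\,g*\varphi\le\eta/4$. By (17), $v\le-\eta/2+o(1)$ on $E_T$. Hence $v\le0$ everywhere. Multiplying by $|x|^{d-2}$ and letting $|x|\to\infty$ gives
$$\#T_\eta\ge n\lambda\,t\int\varphi=\varepsilon^{2-d}\,t\int\varphi\longrightarrow\infty.$$
Finally, for $i\in T_\eta$, (4) gives $h\ge h_i\ge-\eta\lambda-\tau-\omega$. So $u\ge-\eta-o(1)$. As $\eta$ is arbitrary, the lemma follows. ∎

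**Lemma 5.4.** *For each fixed $k\in\mathbb N$ and every cluster with $x_{\mathcal C}\in S_\pi$,*
$$e(z_{\mathcal C},k_{\mathcal C})+k_{\mathcal C}\,u(x_{\mathcal C})\le e(z_{\mathcal C},k)+k\,u(x_{\mathcal C})+o(1).$$

*Proof.* Fix $\eta>0$. The energy in Definition 2.2 is $k$-Lipschitz in $z$, and the $z_{\mathcal C}$ are bounded. We can therefore choose $(v_1,\dots,v_k)$, from a finite list independent of $n$ and $\mathcal C$, with energy at most $e(z_{\mathcal C},k)+\eta$.

Delete the particles of $\mathcal C$ and insert $k$ particles at the points $x_{\mathcal C}+\varepsilon v_i$. For large $n$, these lie within $c_1\ell$ of $x_{\mathcal C}$, and $\Phi$ vanishes at the old and new positions. By scaling and (15), the energy $\mathcal H$ changes by at most
$$\lambda\big[e(z_{\mathcal C},k)+\eta+k\,u(x_{\mathcal C})-e(z_{\mathcal C},k_{\mathcal C})-k_{\mathcal C}\,u(x_{\mathcal C})+o(1)\big].$$
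It remains to bring the number of particles back to $n$.

If $k<k_{\mathcal C}$, add the missing particles one at a time on the sphere $|x|=R$, where $\Phi=0$. By Newton's theorem, the potential of the particles present has mean at most $R^{2-d}$ over this sphere, while $U^\sigma$ has mean at least $R^{2-d}-\omega$. Each particle can thus be added at a cost of at most $\omega=o(\lambda)$.

If $k>k_{\mathcal C}$, use Lemma 5.3 to choose $k-k_{\mathcal C}$ indices of $T_\eta$ in distinct clusters other than $\mathcal C$, and delete these particles. Each is at distance at least $c_1\ell$ from all other deleted or inserted particles. Deleting $y_i$ therefore costs
$$-h_i(y_i)-\Phi(y_i)+O(\ell^2)\le\eta\lambda+o(\lambda).$$

After relabelling, the final configuration differs from $y$ in at most $\max(k,N)$ coordinates. By $\tau$-minimality, the total change of energy is at least $-o(\lambda)$. This proves the claim with error $(k+1)\eta+o(1)$, and $\eta$ is arbitrary. ∎

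### 5.3 Proof of Proposition 2.7

**Lemma 5.5.** *If $w_n\to w$ and $z=W(w)\notin\mathbb N$, then $u(w_n)\to\chi(z)$.*

*Proof.* Let $k_\pm$ be as in Lemma 2.3. Consider a cluster containing an atom at distance $o(1)$ from $w$, so that $z_{\mathcal C}=z+o(1)$. Apply Lemma 5.4 with $k=k_\pm$, and subtract the inequality $e(z,k_{\mathcal C})+\chi(z)k_{\mathcal C}\ge e(z,k_\pm)+\chi(z)k_\pm$. We obtain
$$\big(u(x_{\mathcal C})-\chi(z)\big)(k_{\mathcal C}-k_\pm)\le o(1).\tag{18}$$

Suppose that $u(w_n)\ge\chi(z)+2\eta$ along a subsequence, for some $\eta>0$. Let $w_n'$ maximize $u(x)-\lambda^{-1/2}|x-w_n|^2$. Since $u$ is bounded, $w_n'\to w$. Moreover,
$$u(w_n')\ge\chi(z)+2\eta,\qquad\lambda\,\Delta u(w_n')\le2d\sqrt\lambda\to0.$$
For large $n$, every cluster with $x_{\mathcal C}\in B(w_n',r)$ has $u(x_{\mathcal C})\ge\chi(z)+\eta$. Such a cluster contains an atom, since otherwise Lemma 5.4 with $k=0$ would give $\eta\le o(1)$. By (18), it has $k_{\mathcal C}\le k_-$. Then (13) and (14) give
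$$\lambda\,\Delta u(w_n')\ge c(z-k_-)-o(1),$$
a contradiction.

Suppose instead that $u(w_n)\le\chi(z)-2\eta$ along a subsequence. Let $w_n'$ minimize $u(x)+\lambda^{-1/2}|x-w_n|^2$. Then $w_n'\to w$, $u(w_n')\le\chi(z)-2\eta$ and $\lambda\Delta u(w_n')\ge-2d\sqrt\lambda$. By (18), every cluster with an atom in $B(w_n',r)$ has $k_{\mathcal C}\ge k_+$. Clusters without an atom contribute nonpositive terms to (14). Hence
$$\lambda\,\Delta u(w_n')\le-c(k_+-z)+o(1),$$
again a contradiction. ∎

*Proof of Proposition 2.7.* By Lemma 5.3, $u\to0$ uniformly on $\{W=0\}$. By Lemma 5.5 and Assumption 3, $u\to\chi(W)$ almost everywhere on the bounded set $\{W>0\}$. Since $u$ is bounded, $\|u-\chi(W)\|_q\to0$.

With $G=g-g*\kappa$, we have $h-\lambda u=\mu*G-\nu_n*G*\rho_\varepsilon$. Both $\mu$ and $\nu_n$ give mass at most $Cr^d$ to each ball of radius $r$. Lemma 4.1(b) then gives $\|h-\lambda u\|_q\le Cr^2=o(\lambda)$. This proves the first claim.

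If the second claim failed, there would be, along a subsequence, particles $y_{i_n}\to w\in F$ whose distance to the atoms, divided by $\varepsilon$, tends to infinity. By (4) and (16), $u(y_{i_n})\le o(1)$. But $u(y_{i_n})\to\chi(W(w))>0$ by Lemmas 5.5 and 2.3. ∎

## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 2.3

Clearly $e(z,1)=-z$ and $e(z,k)\ge-zk$. Sending a point to infinity shows that $e(z,k)$ is nonincreasing in $k$.

By Cauchy–Schwarz, $|v-v'|^2\le(1+|v|^2)(1+|v'|^2)$, that is, $g(v-v')\ge K_1(v)K_1(v')$. The energy is thus at least $\sum_{i<i'}t_it_{i'}-z\sum_it_i$, where $t_i=K_1(v_i)\in[0,1]$. This expression is affine in each $t_i$, so it is minimal at a vertex of the cube. Hence
$$e(z,k)\ge\min_{m\in\mathbb N}\Big\{\binom m2-zm\Big\}.\tag{19}$$
The right-hand side is finite. It equals $-z$ for $z\le1$, and $1-2z$ for $1\le z\le2$.

Next we show that
$$e(z,k+1)<e(z,k)\qquad\text{if }k<z.\tag{20}$$
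From a minimizing sequence for $e(z,k)$, extract a subsequence along which $k'\le k$ points converge and the others go to infinity. The $k'$ limit points have energy at most $e(z,k)$. Adding a distant point $v$ changes this energy by $(k'-z+o(1))\,g(v)<0$. So $e(z,k+1)\le e(z,k'+1)<e(z,k)$.

The convex minorant is affine between consecutive integers. It is bounded, hence nonincreasing. Let $[k_-,k_+]$, with $k_+\le\infty$, be the largest interval containing $z$ on which it is affine. The minorant agrees with $e(z,\cdot)$ at each finite endpoint, since otherwise it could be raised there.

If $\chi(z)=0$, then $k_-$ would minimize $e(z,\cdot)$, contradicting (20). So $\chi(z)>0$, and $k_+<\infty$ by (19). The supporting line at $z$ shows that both $k_\pm$ minimize $e(z,k)+\chi(z)k$. Comparing $k_+$ with $k=0$ gives $\chi(z)k_+\le-e(z,k_+)\le zk_+$.

If $z<1$, then (19) gives $e(z,k)=-z$ for all $k\ge1$, so $\chi(z)=z$. If $1<z<2$, comparing $k_+\ge2$ with $k=1$ gives
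$$\chi(z)\le\chi(z)(k_+-1)\le e(z,1)-e(z,k_+)\le z-1.\qquad∎$$

### A.2 Proof of Lemma 4.1

(a) By the layer-cake formula, it suffices to take for $\phi$ the indicator of a centered ball of radius $s$. The sum vanishes if $s<t\ell$. Otherwise it has at most $C(s/\ell)^d=Cns^d$ nonzero terms.

(b) Since $q<d/(d-2)$, the $L^q(\mathbb R^d)$ norm of $g\mathbf 1_{B(0,s)}$ is $Cs^{2-d+d/q}$. By Minkowski's inequality, the $L^q$ norm of the convolution on $B(x,s)$ is at most
$$Cs^{2-d+d/q}\,m(B(x,2s))\le Cb\,s^{d/q}.$$
A unit ball is covered by $Cs^{-d}$ such balls. ∎

### A.3 Proof of Lemma 4.3

Put $\theta=\beta_n/n\ge c\,\ell^{-2}\log n$ and $s=n^{-4}$. Fix a set $I$ of $k\ge1$ indices, and condition on the other points. The conditional density of $y_I$ is proportional to $e^{-\theta F}$, where $F$ collects the terms of $\mathcal H$ that involve $y_I$. Let $F_*$ be the minimum of $F$, attained at $y_I^*$. Averaging over $B(0,1)^k$ shows that $F_*\le Ck$.

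By the superharmonicity of $g$ and the hypothesis on $Q$, the mean of $F$ over $\prod_{i\in I}B(y_i^*,s)$ is at most $F_*+k/n$. Jensen's inequality gives
$$\int e^{-\theta F}\ge|B(0,s)|^k\,e^{-\theta(F_*+k/n)}.$$
On the other hand, $F\ge\sum_{i\in I}Q(y_i)$. So for $\theta\ge2\theta_0$,
$$\int_{\{F>F_*+k\tau\}}e^{-\theta F}\le A^k\,e^{-(\theta-\theta_0)(F_*+k\tau)}.$$
The conditional probability that $F>F_*+k\tau$ is therefore at most
$$\exp\big(k\,[\,C\log n+\theta/n-\theta\tau/2\,]\big).$$
For $\tau=C'\ell^2$ with $C'$ large, this is at most $n^{-4k}$. A union bound over $I$ gives a total probability of at most $\sum_{k\ge1}n^{-3k}\le n^{-2}$. Outside this event, $y$ is $\tau$-minimal. ∎
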